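# Strong Guidance in Flow Language Models: Tempering, Erasure, and the Threshold for Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow language models transport Gaussian noise to one-hot tokens, and they have been observed to tolerate guidance scales as large as 100. For a vocabulary $V$ of 30,522 tokens, that scale is $|V|^{0.45}$. Here we ask what such a model samples when the scale is a power of the vocabulary size, $\eta=|V|^\alpha$. For high-entropy languages of fixed length, we answer this for every $\alpha<1$. With strong model $p$ and weak model $q$, a single token is drawn in proportion to $(p-q)_+^{1/T}$, where $T=1-\sqrt\alpha$. A sentence is produced by an explicit process that writes and *erases* tokens, raising the likelihood ratio $p/q$ with each move. Erasure can occur exactly when $\alpha>0$. We also prove, for any length and any weak model, that guiding a high-entropy model costs $\log\eta+O(\log\log|V|)$ of min-entropy per token in the worst case. Collapse therefore first becomes possible at $\eta=|V|^{1+o(1)}$, whereas guidance on logits can collapse at $\eta=2\log_2|V|$.

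## 1 Introduction

Guidance improves a generative model by extrapolating away from a weaker one [2, 3]. Lee et al. [1] applied it to their flow language model (FLM) and found an unusual tolerance. At scale $\eta=50$, generative perplexity fell from 96.91 to 51.62, while sample entropy fell only from 4.29 to 4.00. Generation remained stable up to $\eta=100$. Their discrete baselines failed from $\eta=10$ onward.

They suggest that the multiplicative form of discrete guidance amplifies factorization errors. This leaves open what the guided flow itself samples. Existing analyses typically fix either the number of modes or the guidance scale (Appendix A). In this experiment both are large, and $10\le\eta\le100$ means $|V|^{0.22}\lesssim\eta\lesssim|V|^{0.45}$.

We study the joint limit. Our **main contributions** are:

- **A limit law.** With probability tending to one, the guided flow outputs the same sentence as a discrete process built from the same noise. For one token, strong guidance subtracts the weak model and applies the temperature $1-\sqrt{\log\eta/\log|V|}$.
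- **Erasure.** At polynomial scales, the flow can become nearly certain of a token and then withdraw it in response to later context. At subpolynomial scales, this has vanishing probability.
- **The threshold for collapse.** We bound the largest probability of a generated sentence, for every length and every weak model. The bound is sharp up to a polylogarithmic factor per token.

## 2 Background

Let $n=|V|$, and let $p,q$ be distributions on $V^L$. A *pair* $i=(l,v)$ consists of a position and a token, and indexes a coordinate of $\mathbb R^{L\times n}$. We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail.

**Flow language models.** The interpolant is $I_t=(1-t)\mathbf x_0+t\mathbf x_1$, where $\mathbf x_0\sim\mathsf N(0,I)$ and $\mathbf x_1$ is an independent one-hot sentence. The denoiser is $\mathbb E[\mathbf x_1\mid I_t=\mathbf x]$. We denote it by $D$ when the sentence has law $p$, and by $\tilde D$ when it has law $q$.

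**Guidance.** The guided flow of [1] is
$$\dot{\mathbf x}_t=\frac{G_t(\mathbf x_t)-\mathbf x_t}{1-t},\qquad G=\eta D-(\eta-1)\tilde D .$$
Its *output* is the sentence on which the tokenwise argmax settles as $t\to1$. Classifier-free guidance has the same form, with $p$ conditional and $q$ unconditional.

**A change of variables.** Set $r=t/(1-t)$, $\mathbf z=\mathbf x_t/(1-t)$ and $\sigma^l=\mathsf{softmax}(r\mathbf z^l)$. Extend $p$ multilinearly by $p(\sigma)=\sum_{\mathbf y}p(\mathbf y)\prod_l\sigma_{l,\mathbf y^l}$. The chain rule and Bayes' rule give
$$\frac{d\mathbf z}{dr}=G,\qquad \mathbf z(0)=\mathbf x_0,\qquad D_{l,v}=\sigma_{l,v}\,\frac{p(\sigma^{-l},\mathbf e_v)}{p(\sigma)},\tag{1}$$
where $(\sigma^{-l},\mathbf e_v)$ replaces row $l$ by the one-hot vector of $v$. The same formula gives $\tilde D$ from $q$.

## 3 Theoretical Framework

### 3.1 High-entropy languages

A *draft* $S$ assigns tokens to some of the positions, and $p(S)$ denotes its marginal probability. In Sections 3.1 and 3.2, we fix $L$ and a constant $B$, and let
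$$n\to\infty,\qquad \eta\to\infty,\qquad \frac{\log\eta}{\log n}\to\alpha\in[0,1).$$
The distributions $p,q$ depend on $n$ and satisfy the following conditions.

- **(A1)** Changing one token changes $p(\mathbf y)$ and $q(\mathbf y)$ by a factor of at most $B$.
- **(A2)** Given any draft, the conditional laws of any empty position under $p$ and $q$ are at least $1/B$ apart in total variation.
- **(A3)** If $\alpha>0$ and $L\ge2$, the two conditional probabilities of each token in (A2) are either equal or at least $1/(Bn)$ apart.

These conditions allow dependence of any order between tokens. For example, split $V$ into a fixed number of equal classes, and let $n^Lp$ and $n^Lq$ be fixed positive functions of the classes. Then (A1) and (A3) hold for some $B$, and so does (A2) if the corresponding conditional laws are distinct.

### 3.2 The write–erase process

Define
$$T=1-\sqrt\alpha,\qquad \kappa=\frac1{T(1-T)}\quad(\alpha>0),\qquad E_i=-\log\Phi(\mathbf x_{0,i}).$$
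The $E_i$ are independent standard exponentials. Give each pair a *balance* $\psi_i(\theta)$, starting from $\psi_i(0)=-E_i^{\,T}$. The current draft $S$ consists of the pairs with positive balance.

For $i=(l,v)$, let $p_i$ and $q_i$ be the conditional probabilities of $v$ at $l$, given the tokens of $S$ at the other positions. The balances evolve by
$$\frac{d\psi_i}{d\theta}=\begin{cases}p_i-q_i&\text{if position }l\text{ is empty},\\[2pt] \theta^{-\kappa}\,(1/q_i-1/p_i)&\text{if }i\in S,\\[2pt] 0&\text{if another token occupies }l.\end{cases}\tag{2}$$
When $\alpha=0$, we replace the second rate by $1$.

A token is *written* when its balance crosses zero upward, and *erased* when it crosses downward. Both are called *events*. Because $\theta^{-\kappa}$ decays, a token can be erased only if its context turns against it soon enough.

> **Lemma 3.1.** Almost surely, the process has finitely many events, no two of them simultaneous. Each event increases $p(S)/q(S)$. The final draft is a complete sentence, and its balances have limits in $(0,\infty]$.

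A proof is given in Appendix B.1. Our main result identifies this sentence with the output of the flow.

> **Theorem 3.2.** Under (A1)–(A3), with probability tending to one, the guided flow started at $\mathbf x_0$ converges to the one-hot encoding of the final draft of (2).

A proof is given in Appendices B.2–B.4. In particular, the output satisfies $p(\mathbf y)>q(\mathbf y)$ with probability tending to one. For one token, the law has a closed form.

> **Corollary 3.3 (Tempering).** Let $L=1$ and assume (A1) and (A2). The output law is within $o(1)$ in total variation of
> $$\pi(v)\ \propto\ \big(p(v)-q(v)\big)_+^{\,1/(1-\sqrt\alpha)} .$$

Thus guidance saturates. All diverging subpolynomial scales give the same limit, the normalized residual $(p-q)_+$. Even at $\eta=n^{1/4}$, the residual is only squared.

> **Corollary 3.4 (Erasure).** Assume (A1)–(A3).
>
> (i) If $\alpha=0$, the largest probability that $D$ ever assigns to a pair outside the output tends to zero in probability.
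>
> (ii) For every $\alpha\in(0,1)$, there is an example with $L=2$ in which, with probability bounded away from zero, $D$ assigns probability at least $1-n^{-\alpha/2}$ to a pair that is absent from the output.

Proofs are given in Appendix B.5. The reason for erasure is that a newly written token has residual uncertainty of order $1/\eta$ when $\alpha>0$. Guidance multiplies this by $\eta$, so the context keeps an influence of order one.

### 3.3 The threshold for collapse

We now drop (A1)–(A3), the limit and the exactness of the denoisers. Let $D,\tilde D$ be any maps with values in the simplex at each position, piecewise continuous in time and locally Lipschitz in the state. We assume only that
$$D_i\le B\sigma_i\quad\text{for every pair }i.\tag{3}$$
Exact denoisers satisfy (3) under (A1). So does any network whose logits are within $\frac12\log B$ of $r\mathbf z$. The weak model may be adversarial.

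> **Theorem 3.5.** Let $n\ge3$, $L\ge1$ and $\eta\ge1$. Under (3), every sentence is output with probability at most
> $$\left(\frac{151\,\eta\,(2B+\log n)\log n}{n}\right)^{L}.$$
> Conversely, there is an absolute $c>0$ such that, for all large $n$ and all $1\le\eta\le n$, some denoisers satisfying (3) with $B=2$ output one sentence with probability at least $\big(c\,\eta/(n\log^{3/2}n)\big)^L$.

For fixed $B\ge2$ and $\eta\le n$, the worst-case min-entropy per token is therefore $\log(n/\eta)+O(\log\log n)$. Just beyond this range, collapse occurs even with exact denoisers.

> **Proposition 3.6.** Let $n\ge3$ and let $q$ be uniform. Under $p$, let the tokens be independent, with token $1$ twice as likely as each other token. If $\eta\ge200\,n\log n$, each position outputs token $1$ with probability at least $1-1/n$.

Proofs are given in Appendix B.6.

## 4 Algorithmic Aspects

**Probabilities and logits.** For independent tokens, (1) shows that normalizing $D^\eta\tilde D^{1-\eta}$ gives the exact denoiser of the law proportional to $p^\eta q^{1-\eta}$. In Proposition 3.6, this law gives token $1$ probability $2^\eta/(2^\eta+n-1)$, which exceeds $1-1/n$ at $\eta=2\log_2n$. The same flow therefore collapses at a logarithmic scale under logit guidance, and at a nearly linear scale under the guidance of [1]. No factorization error is involved in this separation.

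**Time grids.** The events of Theorem 3.2 occur at $r\sim T\sqrt{2\log n}$. There, the reparameterized time $\tau$ of [1], computed from the decoding error of the interpolant, is at most $\eta^{-1+o(1)}$ (Appendix B.5). A uniform grid in $\tau$ with at most $\eta^{1-\epsilon}$ steps passes over all of these events in its first step.

## 5 Conclusion

On high-entropy languages, strong guidance subtracts the weak model, tempers the remainder mildly, and revises tokens when doing so raises the likelihood ratio. It cannot cause collapse until the scale is close to the vocabulary size.

These results have limitations. Condition (A1) is an idealization that Zipfian text does not satisfy with a small $B$. Theorem 3.2 fixes the length and gives no rate, and the constants in Theorem 3.5 are too large for present vocabularies. All results concern exact integration. We have not tested whether trained models erase tokens in the way described here.

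## Appendix A: Related work

**Theory of guidance.** Guided flows generally do not sample $p^\eta q^{1-\eta}$ [4, 5]. Their loss of diversity is studied in [4, 6, 7]. The closest earlier analyses are [8, 9], which take a high-dimensional limit at fixed guidance scale. Of these, [9] treats many modes by a mean-field approximation. Guided masked diffusion is solved in low dimension in [10]. To our knowledge, the temperature $1-\sqrt\alpha$, the erasure dynamics and the threshold at the vocabulary size are new.

**Guided language flows.** Potaptchik et al. [11] note that guided one-hot flows still end at valid tokens. Dilip et al. [12] find that the success of autoguidance in trained language flows depends strongly on the weak checkpoint.

**Borrowed ideas.** The residual $(p-q)_+$ is the correction law of speculative decoding [13]. Separating extreme Gaussian coordinates from a self-averaging bulk comes from the random energy model [14], which was applied to diffusion in [15]. Competing exponential clocks, the martingale of empirical tails and the Jacobian of a switching system are classical tools.

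## Appendix B: Theoretical details

### B.1 Proof of Lemma 3.1

A write multiplies $p(S)/q(S)$ by $p_i/q_i>1$, and an erasure multiplies it by $q_i/p_i>1$. If $\alpha=0$ or $L=1$, nothing is erased. Otherwise, (A1) gives $np_i,nq_i\in[1/B,B]$, so by (A3) each factor is at least $1+B^{-2}$. Since $p(S)/q(S)\le B^{2L}$, the number of events is bounded. By (A2), an empty position always has a balance with positive rate, so the process cannot stop at an incomplete draft.

To exclude degeneracies, fix a rational $s>0$ and a finite list of events. The initial balances that produce exactly this list before time $s$, one event at a time and with none at $s$, form an open set. On this set, the map to the balances at time $s$ is a local diffeomorphism. Indeed, between events the evolution is a translation. Across an event of pair $i$, with rate vectors $u^-$ before and $u^+$ after, its Jacobian is
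$$I+(u^+-u^-)\mathbf e_i^\top/u_i^-,$$
whose determinant is $u_i^+/u_i^->0$.

From time $s$ until the next event, each balance moves by a prescribed function that is constant or strictly monotone. Hence the states at time $s$ for which the next event is a tie, or a written balance tends to zero at infinity, form a null set. Its preimage is also null. The initial balances have a density, so a countable union finishes the proof. ∎

### B.2 Preliminaries for Theorem 3.2

**Odds.** For $i=(l,v)$, let $\omega_i=\sigma_i/(1-\sigma_i)$, and let $\hat\sigma$ be $\sigma^l$ conditioned on avoiding $v$. Put $f_i=p(\sigma^{-l},\mathbf e_v)/p(\sigma^{-l},\hat\sigma)$, and define $g_i$ likewise from $q$. Both lie in $[1/B,B]$. By (1), $D_i=f_i\omega_i/(1+f_i\omega_i)$, and therefore
$$G_i=\frac{\eta c_i\omega_i+f_ig_i\omega_i^2}{(1+f_i\omega_i)(1+g_i\omega_i)},\qquad c_i=f_i-(1-1/\eta)g_i.\tag{4}$$
Since $D_i,\tilde D_i\le B\sigma_i$, we also have $|G_i|\le B\eta\sigma_i$.

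**Lemma B.1 (Locking).** *Once $\omega_{l,v}\ge4B\eta$, it increases forever, and $\mathbf x_t^l\to\mathbf e_v$.*

*Proof.* The condition gives $\sum_{v'\ne v}|G_{l,v'}|\le1/4$, and hence $G_{l,v}\ge3/4$. Every gap $z_{l,v}-z_{l,v'}$ is positive and grows at rate at least $1/2$. Thus $1/\omega_{l,v}=\sum_{v'\ne v}e^{-r(z_{l,v}-z_{l,v'})}$ decreases to zero. It follows that $G^l\to\mathbf e_v$ and $\mathbf x_t^l=\mathbf z^l/(1+r)\to\mathbf e_v$. ∎

**The clock.** Define $b\sim\sqrt{2\log n}$ by $n\varphi(b)=b$, so that $n\bar\Phi(b+x/b)\to e^{-x}$. Set
$$\bar Z=ne^{r^2/2},\qquad Z^l=\sum_ve^{rz_{l,v}},\qquad \theta=\eta\,\bar\Phi(b-r).$$
Then $\theta(0)\to0$, and
$$\frac{e^{rb}}{\bar Z}=\frac{\varphi(b-r)}b\le\frac1b,\qquad \frac{d\theta}{dr}=\eta b\,\frac{e^{rb}}{\bar Z}.\tag{5}$$
Let $\theta(r_*)=1$ and $\lambda=b-r_*\sim\sqrt{2\log\eta}$. By the Gaussian tail asymptotics, uniformly for $\theta$ in compact subsets of $(0,\infty)$,
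$$\frac{d\theta}{dr}\sim\lambda\theta,\qquad \lambda(r-r_*)\to\log\theta,\qquad \frac rb\to T,\qquad \frac\lambda{r_*}\to\rho:=\frac{1-T}T.\tag{6}$$
When $\alpha>0$, we have $\kappa=2+\rho+1/\rho$.

Finally, put $h_i=b(z_i-b)$, and write $h_i(0)$ for its initial value. The bound on $|G_i|$ and (5) give
$$\left|\frac{dh_i}{d\theta}\right|\le B\,\frac{\bar Z}{Z^l}\,e^{rh_i/b}.\tag{7}$$

**The bulk.** Define $b'$ by $n\bar\Phi(b')=\sqrt b$. Then $b-b'\to0$ and $A_n:=b(b-b')\to\infty$. A pair is in the *bulk* if $\mathbf x_{0,i}\le b'$. With $X\sim\mathsf N(0,1)$, define
$$w_i(r)=\frac{e^{r\min(\mathbf x_{0,i},\,b')}}{n\,\mathbb E\,e^{r\min(X,\,b')}}.$$
The denominator equals $\bar Z\,\Phi(b'-r)+\sqrt b\,e^{rb'}$. By (5), it is $(1+o(1))\bar Z$ uniformly for $0\le r\le b-\lambda/2$. This range eventually contains any bounded range of $\theta$.

**Lemma B.2 (Averaging).** *Fix $k\le L$. For $u:V^k\to[-1,1]$ with average $\bar u$,*
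$$\Big\|\sup_{r\ge0}\Big|\sum_{v_1,\dots,v_k}u(v_1,\dots,v_k)\prod_{l\le k}w_{l,v_l}(r)-\bar u\Big|\Big\|_{L^2}=O(b^{-1/4}),$$
*uniformly in $u$.*

*Proof.* First take $k=1$ and any real-valued $u$. The process
$$M(x)=\frac1{n\bar\Phi(x)}\sum_vu(v)\,\mathbf 1\{\mathbf x_{0,(1,v)}>x\}$$
is a martingale in $x$ with mean $\bar u$. Its variance at $b'$ is at most $\overline{u^2}/\sqrt b$. For $r>0$, we have $e^{r\min(X,b')}=\int_{-\infty}^{b'}re^{rx}\mathbf 1\{X>x\}\,dx$, so the sum in the lemma is a weighted average of $M(x)$ over $x\le b'$. Doob's inequality bounds the error by $2b^{-1/4}(\overline{u^2})^{1/2}$.

For general $k$, let $\delta_k$ denote the worst-case error norm. Let $e(v)$ be the supremum error in the first $k-1$ positions when the last token is $v$, and let $\bar u(v)$ be the corresponding average. The total error is at most
$$\sum_ve(v)w_{k,v}+\Big|\sum_v\bar u(v)w_{k,v}-\bar u\Big|.$$
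The function $e$ is independent of the noise at position $k$. Applying the first case to both terms gives $\delta_k\le(1+2b^{-1/4})\delta_{k-1}+2b^{-1/4}$. ∎

### B.3 Reduction to a deterministic statement

It suffices to prove Theorem 3.2 along a further subsequence of any subsequence.

At each position, name the tokens by the decreasing rank of their noise. The assignment of tokens to ranks is uniform and independent of the ordered values. The numbers $e^{-h_i(0)}$ converge in law to the points $\xi_i$ of $L$ independent unit-rate Poisson processes, and $nE_i\sim e^{-h_i(0)}$.

For each of the countably many drafts $S$ of ranks, $n^{|S|}p(S)$ and $n^{|S|}q(S)$ lie in $[B^{-L},B^L]$. Along a subsequence, they converge jointly in law to arrays $F(S),\tilde F(S)$ independent of $\xi$. By Skorokhod's representation theorem, we may take these convergences to be almost sure, together with the following two:

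- Each position has $(1+o(1))\sqrt b$ pairs outside the bulk.
- The errors in Lemma B.2 vanish for $u=1$, and for $n^Lp(S,\cdot)$ and $n^Lq(S,\cdot)$ as functions of the empty positions, for every $S$.

Lemma B.2 applies here because these functions are bounded by $B^L$, and the tokens in $S$ are independent of the noise at its empty positions.

Rescale time and the negative and positive balances in (2) by suitable constants. This preserves the sequence of drafts. It replaces the initial balances by $-(nE_i)^T/T$, and $p_i,q_i$ by $np_i,nq_i$.

Define the *limit process* by (2), with initial balances $-\xi_i^T/T$ and with $p_i,q_i$ replaced by
$$F_i=\frac{F(S^{-l}\cup\{i\})}{F(S^{-l})},\qquad \tilde F_i=\frac{\tilde F(S^{-l}\cup\{i\})}{\tilde F(S^{-l})},$$
where $S^{-l}$ omits position $l$.

The proof of Lemma 3.1 applies to this process, conditionally on $F,\tilde F$, with two additions. First, only pairs with $\xi_i^T/T\le Bs$ can be written by time $s$. There are finitely many, and given their number at each position, their initial balances have a density. Second, (A1) and (A2) imply that at any empty position, a fraction at least $1/(2B^2)$ of the tokens have $n(p_i-q_i)\ge1/(2B)$. The top $J$ ranks all miss this set with probability at most $(1-1/(2B^2))^J$. Thus, almost surely, every empty position of every draft has a pair with $F_i>\tilde F_i$.

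Fix a realization with all these properties. Choose $\Theta$ beyond the last event of the limit process. If $\alpha>0$, take it so large that
$$\Theta^{\kappa-1}\psi_i(\Theta)>4B\rho\quad\text{for every pair in the final draft}.\tag{8}$$
Call $i$ a *contender* if $\xi_i<e^{2B\Theta+1}$. There are finitely many contenders. No other pair is written by time $\Theta$, because $\xi^T/T\ge\log\xi$.

The events of the limit process are distinct crossings with nonzero speed, and its final balances have positive limits. These properties are stable under small changes of the data. For large $n$, the rescaled process (2) therefore has the same drafts as the limit process. It remains to show that the flow follows them.

### B.4 The flow follows the limit process

**Step 1: the bulk does not move.** Suppose that $\theta\le\Theta$ and that $Z^l\ge\bar Z/2$ has held so far. By (7), $h_i$ moves at speed at most $2B$ while it is nonpositive. Non-contenders start below $-2B\Theta$ for large $n$, so they keep $h_i\le0$. A bulk pair starts below $-A_n$, so it moves by at most
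$$2B\int_{\theta(0)}^\Theta\exp\Big(\frac rb\,(2B\Theta-A_n)\Big)d\theta.$$
This tends to zero by dominated convergence, since $r/b\to T>0$. Hence $e^{rz_i}/\bar Z=(1+o(1))w_i(r)$ uniformly over the bulk.

By (5), the $O(\sqrt b)$ pairs outside the bulk carry $o(1)$ of the mass of $w^l$. The bulk therefore contributes $(1+o(1))\bar Z$ to $Z^l$. By continuity, $Z^l\ge\bar Z/2$ holds up to time $\Theta$.

Call a pair *low* if $h_i$ is bounded above independently of $n$. Again by (5), the low pairs outside the bulk contribute $o(\bar Z)$ to $Z^l$. Thus the weights $e^{rz_i}/\bar Z$ of the low pairs are within $o(1)$ of $w^l(r)$ in $\ell_1$. This remains true if any contenders are omitted.

Suppose now that $i=(l,v)$ is a contender and that all other pairs at $l$ are low. Suppose also that each other position either has only low pairs, or has a contender with $\omega\to\infty$. Let these contenders form the draft $S^{-l}$. Since $n^Lp$ and $n^Lq$ are bounded, multilinearity and the averaging property in B.3 give
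$$f_i=F_i+o(1),\qquad g_i=\tilde F_i+o(1).\tag{9}$$

**Step 2: a coordinate that passes through the transition.** For a contender, define
$$a_i=\frac b{r_*}e^{-r_*(z_i-b)},\qquad \varepsilon=\frac\lambda{\eta r_*}\to0,\qquad \chi_i=\frac{\varepsilon^2}{a_i}-a_i,\qquad m_i=e^{(r-r_*)(z_i-b)}.$$
The coordinate $\chi_i$ increases with $z_i$, and its initial value tends to $-\xi_i^T/T$. If $\chi_i$ is negative and bounded away from zero, the pair is low.

Let $\theta$ range over a compact subset of $(0,\Theta]$, and suppose that the other pairs at the position of $i$ are low. Step 1, (5) and (6) give
$$\omega_i\sim\frac{e^{rz_i}}{\bar Z}\sim\frac{\theta m_i\varepsilon}{a_i}.\tag{10}$$
Substituting (4), (6) and (10) into $d\chi_i/dr=r_*(a_i+\varepsilon^2/a_i)G_i$ yields
$$\frac{d\chi_i}{d\theta}=(1+o(1))\,\frac{m_i+\omega_i^2/(\theta^2m_i)}{(1+f_i\omega_i)(1+g_i\omega_i)}\Big(c_i+f_ig_i\frac{\omega_i}\eta\Big).\tag{11}$$
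We use this in three ranges, where $C$ is any constant.

*(a) Unwritten: $-C\le\chi_i\le-1/C$.* Here $m_i\to1$ and $\omega_i\to0$, so
$$\frac{d\chi_i}{d\theta}=f_i-g_i+o(1).$$

*(b) Written, with $\alpha>0$: $1/C\le\chi_i\le C$.* Here $\varepsilon^2/a_i\sim\chi_i$, so $r_*(z_i-b)=2\log\eta+O(1)\sim\lambda^2$. By (6) and (10),
$$m_i\to\theta^\rho,\qquad \frac{\omega_i}{\eta}\sim\frac{\theta^{1+\rho}\chi_i}{\rho}.\tag{12}$$
Thus (11) becomes $d\chi_i/d\theta=\chi_i/(\rho\theta)+\theta^{-2-\rho}(1/g_i-1/f_i)+o(1)$. Equivalently,
$$\frac d{d\theta}\big(\theta^{-1/\rho}\chi_i\big)=\theta^{-\kappa}\Big(\frac1{g_i}-\frac1{f_i}\Big)+o(1).$$

*(c) In transition: $|\chi_i|\le C$.* Here $\varepsilon^2/(C+1)\le a_i\le C+1$, so
$$|z_i-b|=O\big((\lambda^2+\log b)/b\big)=O(\lambda).$$
Since $|r-r_*|=O(1/\lambda)$, we have $m_i\asymp1$. The fraction in (11) is therefore bounded above and below by positive constants. Moreover,
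$$\frac{\omega_i}\eta\asymp\frac{r_*}\lambda\cdot\frac{\varepsilon^2}{a_i},\qquad (\chi_i)_+\le\frac{\varepsilon^2}{a_i}\le(\chi_i)_++\varepsilon.\tag{13}$$

Finally, if some contender at position $l$ has $\omega\to\infty$, then $Z^l/\bar Z\to\infty$. By (7), the low contenders at that position have speed $o(1)$. Together with (9), (a) and (b), this recovers the three rates in (2).

**Step 3: induction over events.** We claim that, at every time $\theta\in(0,\Theta]$ other than an event time, every contender satisfies
$$\begin{cases}\chi_i\to\psi_i(\theta)&\text{if it is unwritten in the limit process},\\ \theta^{-1/\rho}\chi_i\to\psi_i(\theta)&\text{if it is written and }\alpha>0,\\ \omega_i/\eta\to\infty&\text{if it is written and }\alpha=0.\end{cases}\tag{14}$$

For small $\delta>0$, (7) shows that the contenders move by $O(\delta)$ while $\theta\le\delta$. From then until any fixed time before the first event, (a) and (9) apply. Letting $n\to\infty$ and then $\delta\to0$ proves (14) before the first event.

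Suppose that (14) holds before an event of pair $i$ at time $\theta_0$. Consider the window $[\theta_0-\delta,\theta_0+K\delta]$, where $K$ is a large constant and $\delta$ is small.

The balances of all other contenders are nonzero at $\theta_0$. While their coordinates stay near the corresponding values, the unwritten ones have bounded speed by (7). The written ones have bounded speed by (c) when $\alpha>0$, and are locked by Lemma B.1 when $\alpha=0$. Thus, throughout the window, they keep their status, and the unlocked ones move by $O(K\delta)$.

It follows that (9) holds for $i$ throughout the window, so $c_i\to F_i-\tilde F_i\ne0$. There are two cases.

- If the event is a write, then $c_i>0$. By (c), $\chi_i$ increases at a speed bounded below while $|\chi_i|\le1$.
- If the event is an erasure, then $\alpha>0$ and $c_i<0$. By (13), $f_ig_i\omega_i/\eta\le|c_i|/2$ in a fixed neighborhood of $\chi_i=0$. There, $\chi_i$ decreases at a speed bounded below.

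At the start of the window, $|\chi_i|=O(\delta)$. We can therefore choose $K$, independently of $\delta$, so that $\chi_i$ crosses zero and reaches distance $\delta$ beyond it within the window. If $\alpha=0$, then $r_*/\lambda\to\infty$, so (13) gives $\omega_i/\eta\to\infty$ and the pair is locked. If $\alpha>0$, its speed is also bounded above, so it ends the window with $\delta\le|\chi_i|=O(\delta)$.

After the window, the estimates of Step 2 apply with the new draft. The limiting rate of $i$ points away from zero, and the other balances stay away from zero up to any fixed time before the next event. Integrating the rates gives (14) there, with error $O(\delta)+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ completes the induction.

**Step 4: conclusion.** At time $\Theta$, every pair in the final draft has $\omega_i>4B\eta$ for large $n$. For $\alpha=0$, this follows from (14). For $\alpha>0$, it follows from (8), (12) and (14). Lemma B.1 now proves Theorem 3.2. ∎

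### B.5 Consequences of Theorem 3.2

**Proof of Corollary 3.3.** The process writes the token that minimizes $E_v^T/(p(v)-q(v))$ among those with $p(v)>q(v)$, and it never erases it. The same token minimizes $E_v/(p(v)-q(v))^{1/T}$. These are independent exponentials with rates $(p(v)-q(v))^{1/T}$, so the minimizer has law $\pi$. Theorem 3.2 couples it to the output. ∎

**Proof of Corollary 3.4.** We use the realizations of B.3. If $\alpha=0$, Steps 1 and 3 show that the pairs outside the output stay uniformly low up to time $\Theta$. By (5), they have $D_i\le B\sigma_i=O(1/b)$. After time $\Theta$, the odds of the output pairs, which already diverge with $n$, only increase. This proves (i).

For (ii), take $n$ even and split $V$ into equal classes $0$ and $1$. Let $q$ be uniform, and define $n^2p$ by the following table.

| | second token in class 0 | second token in class 1 |
|---|---|---|
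| first token in class 0 | 1.5 | 0.7 |
| first token in class 1 | 1.7 | 0.1 |

Conditions (A1)–(A3) hold. At the empty draft of the limit process, class $0$ has rate $0.1$ at position 1 and rate $0.6$ at position 2. Class $1$ has negative rates.

Suppose that the largest initial balances of class $0$ at the two positions are $-0.1$ and $-0.6-\delta$. The first is written at time $1$. The second then has rate $1.5/1.1-1>0$, and is written at time $1+O(\delta)$.

At that moment, the first token has balance $O(\delta)$, and its rate becomes $\theta^{-\kappa}(1-1.6/1.5)<0$. For small $\delta$, it is erased. Only class $1$ now has a positive rate at position 1. Once a token of that class is written, both written balances increase forever.

This sequence of events occurs on an open set of the two initial balances, which has positive probability. While the first token is written, (12) and (14) give $1-D_i\le B/\omega_i=O(1/\eta)$, which is eventually below $n^{-\alpha/2}$. ∎

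**The time of the events.** By (6), all events occur at $r=r_*+o(1)$. The time $\tau$ of [1] is at most the probability that $X+r$ exceeds the maximum of $n-1$ other independent standard normals. At these values of $r$,
$$\tau\le\Phi(b-1)^{n-1}+\bar\Phi(b-1-r)=o(1/n)+\eta^{-1+o(1)}.$$

### B.6 Proofs of Theorem 3.5 and Proposition 3.6

**The upper bound.** Let $k=\lceil150\,\eta(2B+\log n)\log n\rceil$. We may assume that $k<n$. Fix a position, and let $A$ contain its $k$ largest initial coordinates. Define the gap
$$\Delta(r)=\frac1k\sum_{v\in A}z_v-\max_{v\notin A}z_v,\qquad \Delta_0=\Delta(0).$$
By Jensen's inequality, $\sigma_v\le e^{-r\Delta}/k$ for $v\notin A$. Using $G\le\eta D$, $\sum_vG_v=1$ and (3), we obtain
$$\frac{dz_v}{dr}\le\frac{\eta B}ke^{-r\Delta}\quad(v\notin A),\qquad \frac d{dr}\sum_{v\in A}z_v\ge-\eta\min\{1,Bne^{-r\Delta}\}.$$
As long as $\Delta\ge\Delta_0/2$, the total decrease of $\Delta$ is therefore at most
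$$\frac\eta k\int_0^\infty\Big(Be^{-r\Delta_0/2}+\min\{1,Bne^{-r\Delta_0/2}\}\Big)dr=\frac{2\eta\,(B+1+\log(Bn))}{k\Delta_0}\le\frac{2\eta\,(2B+\log n)}{k\Delta_0}.$$
If $\Delta_0\ge1/(6\sqrt{\log n})$, this is less than $\Delta_0/2$. The gap then stays positive, and the argmax lies in $A$ at all times.

To bound $\Delta_0$, apply $H=-\log\bar\Phi$ to the initial coordinates. This gives independent standard exponentials. By memorylessness, the total excess of the top $k$ over the next one has the Gamma$(k)$ law. It is below $k/2$ with probability at most $e^{-k/8}\le1/(2n)$.

Except with probability $1/(2n)$, all coordinates are at most $2\sqrt{\log n}$. In that range, $H'(x)\le1+x_+\le3\sqrt{\log n}$. Hence $\Delta_0\ge1/(6\sqrt{\log n})$ with probability at least $1-1/n$.

A given token can thus be output at this position only on an event of probability at most $(k+1)/n$, which depends on the noise at this position alone. These events are independent across positions, and the bound follows.

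**A takeover criterion.** For the exact denoisers of Proposition 3.6, the positions decouple, (3) holds with $B=2$, and
$$G_1=\sigma_1+\eta\,\frac{\sigma_1(1-\sigma_1)}{1+\sigma_1},\qquad G_v=\sigma_v\Big(1-\frac{\eta\sigma_1}{1+\sigma_1}\Big)\quad(v\ne1).$$
Let $M\ge1$. We claim that token $1$ is the output if, at some time $R$,
$$\max_v|z_v|\le M\qquad\text{and}\qquad\eta\sigma_1\ge50M^2.\tag{15}$$

On $[R,R+1/M]$, as long as $z_1$ increases and the other coordinates decrease, $\sigma_1$ stays above $e^{-2}$ times its value at $R$. Then $\eta\sigma_1>6M^2$, which keeps these monotonicities in force.

If token $1$ never led strictly in this interval, we would have $\sigma_1\le1/2$ and $G_1\ge\eta\sigma_1/3>2M^2$ throughout. It would then gain more than $2M$, a contradiction. Once it leads, $G_1-G_v\ge\sigma_1-\sigma_v\ge0$, so it leads forever. This proves the claim.

**Proof of Proposition 3.6.** Take $R=0$ and $M=2\sqrt{\log n}$. Then $\sigma_1=1/n$, and (15) holds with probability at least $1-1/n$. ∎

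**The lower bound in Theorem 3.5.** If $\eta\le10^4\log n$, take $D=\tilde D=\sigma$, which outputs a uniform sentence. Otherwise, set
$$M=4\sqrt{\log n},\qquad s=\frac{50M^2}\eta\le0.08,\qquad e^{R^2/2}=10ns\le n.$$
Use $D=\tilde D=\sigma$ until time $R$, and the denoisers of Proposition 3.6 afterward.

Until time $R$, this is the unguided flow of the uniform language, so it has the marginals of the interpolant. At time $R$, each position is therefore distributed as $X+R\mathbf e_Y$, with $X\sim\mathsf N(0,I_n)$ and $Y$ independent and uniform.

By Markov's inequality and a Gaussian union bound, the following hold together with probability bounded below:
$$Y\ne1,\qquad X_Y\le0,\qquad \sum_{v\ne1,Y}e^{RX_v}\le2ne^{R^2/2},\qquad \max_{v\ne1}|X_v|\le2\sqrt{\log n}.$$
Independently, $X_1\in[R,R+1]$ with probability at least a constant times $e^{-R^2/2}/R$. This is at least a constant times $\eta/(n\log^{3/2}n)$.

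On these events, all $|z_v|\le M$ and $\sum_{v\ne1}e^{Rz_v}\le3ne^{R^2/2}$. The odds of token $1$ are then at least $e^{R^2/2}/(3n)=10s/3$, so $\sigma_1\ge s$ and (15) holds. Independence across positions completes the proof. ∎
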